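# On the Number of Time Slots in Sub-Tree Scheduling for Wireless Sensor Networks with Partial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a $k$-connected graph on $n$ vertices and a tolerance $\varepsilon\in[\frac1{2n},\frac12]$, we ask into how many trees the vertices can be partitioned if every tree must dominate at least $(1-\varepsilon)n$ of them. For large $n$ and $k\ge\log^{200}n$, we find $\Omega\big(k/\log\frac{\log n}{\varepsilon}\big)$ such trees in randomized polynomial time. We also show that this is best possible, up to a constant factor, when $k\le\sqrt n$. In this range, and for fixed $\varepsilon$, the worst-case number of time slots is therefore $\Theta(k/\log\log n)$, whereas full coverage allows only $O(k/\log n)$. The lower restriction on $k$ is not needed if each sensor may serve in polylogarithmically many slots.

## 1 Introduction

A network of battery-powered sensors lasts longer when the sensors take turns. The *sub-tree scheduling problem for wireless sensor networks with partial coverage* (STSWSN-PC) of Adasme [2] is a model of this policy. The network is a graph $G=(V,E)$ with $n$ vertices. A *schedule* is a family $T_1,\dots,T_s$ of trees whose vertex sets partition $V$, and $T_i$ is the part of the network that is awake in time slot $i$. Barbato and Bianchessi [4] proved that finding a cheapest schedule under slot-dependent edge weights is **NP**-hard, even for fixed $s\ge2$.

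In that formulation the number $s$ of slots is supplied by the user, and nothing is required of the coverage in a slot. Yet $s$ is the factor by which the lifetime is extended. We study the underlying design question: how large can $s$ be if every slot has to monitor most of the network? Edge weights play no role in this question.

A set of vertices *covers* its members and their neighbours. An *$\varepsilon$-schedule* is a schedule in which every tree covers at least $(1-\varepsilon)n$ vertices. The natural resource is the vertex connectivity $k$, since a tree covering all vertices meets every vertex cut.

If the active sets need not be connected, a random partition gives $\Omega(k/\log\frac1\varepsilon)$ slots. Partial coverage has been used to prolong network lifetime in, *e.g.*, [1, 14]. If instead the sets must be connected and cover everything, we obtain the problem of partitioning into connected dominating sets. Censor-Hillel, Ghaffari and Kuhn [5] showed that its fractional version has worst-case value $\Theta(1+k/\log n)$; see also [9]. For actual partitions, the best published bound that we know is $\Omega(k/\log^2n)$ [6]; see the discussion in [8]. We know of no better earlier bound for $\varepsilon$-schedules in general graphs, even for $\varepsilon=1/2$.

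We determine the trade-off between lifetime and coverage. Throughout, $n$ is sufficiently large, logarithms are natural, $\frac1{2n}\le\varepsilon\le\frac12$, and
$$\alpha=\log\frac{\log n}{\varepsilon}.$$
We prove that every $k$-connected graph with $k\ge\log^{200}n$ has an $\varepsilon$-schedule with $\Omega(k/\alpha)$ slots (Proposition 1). We also prove that, for every $k\le\sqrt n$, some $k$-connected graph allows only $O(1+k/\alpha)$ slots (Proposition 2). In the common range of the two results, giving up one percent of the coverage thus reduces the loss from $\log n$ to $\log\log n$, and the remaining loss is unavoidable. We have not tried to optimize the exponent $200$.

Section 2 treats a single slot, and is where the double logarithm arises. Section 3 groups the sensors into blocks, so that a sparse random sample of blocks is well connected. Section 4 extracts disjoint trees from such samples and shows that the unused blocks can be recycled. Section 5 gives the matching upper bound.

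All implicit constants are absolute. We put
$$\delta=e^{-2\alpha}\le\frac{\varepsilon}{\log^2n},\qquad \lambda=\lceil\log n\rceil .$$
For a finite set $U$, we write $U(p)$ for the random subset containing each element independently with probability $p$.

## 2 Connecting most terminals in a single time slot

Let $H$ be a hypergraph with at most $n$ hyperedges on a set $R$ of at most $n$ *terminals*, and fix $o\in R$. The *boundary* of $C\subseteq R$ consists of the hyperedges meeting both $C$ and $R\setminus C$. Assume that $H$ is *$\lambda$-edge-connected*, that is, every non-empty $C\ne R$ has at least $\lambda$ boundary hyperedges.

We look for a random set $Q$ of hyperedges that connects most terminals to $o$ and uses each hyperedge rarely. Let $p=6\alpha/\lambda$, and assume for now that $p<1$.

Suppose first that the hyperedges have weights $w_e>0$ with sum $W$. Set
$$D=\lceil\log_2n\rceil,\qquad r_j=2^{j-D}\cdot 8W/\lambda\quad(j=1,\dots,D).$$
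A hyperedge $e$ is *$j$-heavy* if $w_e>r_j/2$. Its *level* is the largest $j<D$ for which it is $j$-heavy, if there is one. *Mark* each hyperedge independently with probability $p$, and fix a terminal $z_e$ in every hyperedge $e$.

We run the moat-growing process of Goemans and Williamson [10], with different rules for stopping and restarting. The terminals are partitioned into *clusters*, initially active singletons. The load $d(x)$ of a terminal starts at $0$ and grows at unit rate while its cluster is active. When two terminals $x,x'\in e$ in different clusters reach $d(x)+d(x')=w_e$, we add an edge $xx'$ of length $w_e$ to a forest $F$. The two clusters then merge into an active cluster.

There are $D$ stages, and stage $j$ lasts $r_j$ time units. At the end of each stage $j<D$ we do the following, in this order.

1. Every active cluster with at least $\lambda/2$ boundary hyperedges that are $j$-heavy is *stopped*, that is, made inactive.
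2. For every marked hyperedge $e$ of level $j$, the cluster of $z_e$ is made active.

A stop of $C$ at stage $j$ is *successful* if some $j$-heavy boundary hyperedge of $C$ is marked. In that case we select such a hyperedge $e$ of lowest level, breaking ties in a fixed order, and choose a terminal of $e\cap C$ as the *exit* of the stop. The exit of an unsuccessful stop is any terminal of $C$.

A *token* starts at every terminal at time $0$, and at $z_e$ whenever $e$ is processed in step 2. It lives until its cluster is next stopped, and its exit is the exit of that stop. A token that is never stopped has exit $o$.

Let $F'$ be the union of the paths of $F$ that join the start of a token to its exit. The proof below shows that these paths exist. Let $Q$ consist of the marked hyperedges and the hyperedges that gave rise to the edges of $F'$.

**Lemma 1.** *We have $\mathbb E\,w(Q)=O(pW)$. Moreover, each terminal is connected to $o$ by $Q$ with probability at least $1-\delta$.*

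*Proof.* A *survivor* of stage $j$ is a cluster $C\ne R$ that is active at the end of the stage, before step 1, and has fewer than $\lambda/2$ boundary hyperedges that are $j$-heavy. Let $N_j$ be the number of survivors.

A survivor $C$ contains a terminal whose cluster $C(t)$ is active throughout the stage. Let $t_e$ be the time that $e$ spends in the boundary of $C(t)$ during the first half of the stage. Then $\sum_et_e\ge\lambda r_j/2$. Also $t_e\le w_e$, because a hyperedge meeting an active cluster is absorbed within time $w_e$.

If $t_e>0$ and $e\not\subseteq C$, then $e$ is a $j$-heavy boundary hyperedge of $C$. Such hyperedges contribute less than $\lambda r_j/4$ to the sum. Hence hyperedges inside $C$ of total weight at least $\lambda r_j/4$ become internal to a cluster during stage $j$. This happens at most once to each hyperedge, so
$$\sum_jr_jN_j\le4W/\lambda. \tag{1}$$

In particular $N_D=0$. There are fewer than $\lambda/4$ hyperedges that are $D$-heavy, so any cluster active at the very end equals $R$. Thus $F'$ is well defined.

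Let $m_j$ be the number of marked hyperedges of level $j$, and put $m_0=|R|$ and $N_0=0$. At most $a_j=1+N_{j-1}+m_{j-1}$ clusters are active at any time of stage $j$. We have $r_1|R|\le16W/\lambda$, and $r_{j+1}<4w_e$ when $e$ has level $j$. Together with (1), this gives
$$\mathbb E\sum_jr_ja_j\le 40W/\lambda+4pW=O(pW).$$

The length of $F'$ is the integral over time of the sum of the $F'$-degrees of the active clusters. Contracting the current clusters turns $F'$ into a forest. The degree sum is therefore at most twice the number of active clusters, plus the number of inactive leaves.

An inactive leaf contains exactly one end of the path of some token. That token is not yet dead, since otherwise both ends would lie in one cluster. Living tokens have their starts in active clusters. So the leaf contains $o$, the exit of a future stop, or the start of a future token.

During stage $j$ the degree sum is consequently at most $4\sum_{i\ge j}a_i$. Thus $F'$ has length at most $8\sum_ir_ia_i$. The marked hyperedges have expected weight $pW$, and the first claim follows.

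For the second claim, follow the initial token of a terminal $x$. If it dies in a successful stop selecting $e$, then $Q$ connects $x$ to $z_e$, and we continue with the token of $e$. This chain has at most one stop per stage. It reaches $o$ unless one of its stops is unsuccessful.

Whether the chain has a stop at stage $j$, and in which cluster, is determined by the marks of levels below $j$. Here we use the rule of selecting a lowest level. All $j$-heavy hyperedges have level at least $j$, so this stop is unsuccessful with conditional probability at most $(1-p)^{\lambda/2}\le e^{-3\alpha}$. Since $D\le e^\alpha$, the total failure probability is at most $\delta$. ∎

The multiplicative weights method [3] now removes the weights.

**Lemma 2.** *There is a constant $C_0\ge6$ for which the following holds with $\beta=C_0\alpha/\lambda$. One can sample in polynomial time a set $Q$ of hyperedges that contains each hyperedge with probability at most $\beta$ and connects each terminal to $o$ with probability at least $1-\delta$.*

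*Proof.* If $p\ge1$, take all hyperedges. Otherwise write the bound of Lemma 1 as $\mathbb E\,w(Q)\le\beta'W$, where $\beta'=\Theta(p)$.

Start with unit weights. Repeat $m=\lceil(\log n)/\beta'\rceil$ times: draw $Q$ as in Lemma 1, and double the weights of its members. The expected final total weight is at most $n(1+\beta')^m$.

If $e$ is drawn $\nu_e$ times, its final weight is $2^{\nu_e}$. Jensen's inequality gives $\mathbb E\,\nu_e\le(\log n+\beta'm)/\log2\le3\beta'm$. Return one of the $m$ sets uniformly at random. ∎

## 3 Splitting the network into terminals and blocks

In this section and the next, $G$ is $k$-connected with $k\ge\log^{200}n$. We use two known results.

**(A)** (Censor-Hillel et al. [6].) If $k\ge C\log n$ for a suitable constant $C$, then $G[V(1/3)]$ is $\Omega(k)$-connected with probability $1-o(1)$.

**(B)** (Hind and Oellermann [11]; Cheriyan and Salavatipour [7].) Let $R$ be an independent set of a graph. Suppose that no two vertices of $R$ can be separated by deleting fewer than $\ell$ vertices outside $R$. Then one can find in polynomial time disjoint connected sets of vertices outside $R$ such that, for every $\emptyset\ne S\subsetneq R$, at least $\ell$ of them have neighbours in both $S$ and $R\setminus S$.

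Statement (B) is the reduction lemma for element connectivity, applied until every edge between non-terminals has been deleted or contracted.

Split $V$ uniformly at random into $V_0,V_1,V'$. By (A) and Chernoff's bound, for some $h=\Theta(k)$ the following hold with probability $1-o(1)$: the graph $G[V_1]$ is $h$-connected, and every vertex has at least $12h$ neighbours in each of the three sets. Fix such a split.

Every slot will receive a private set of terminals. These sets are too sparse to be dominating, so we use a weaker property. Given $V_2\subseteq V'$ and a set $R$ disjoint from $V_1\cup V_2$, say that a vertex has *depth* $0$ if it has a neighbour in $R$. For $j=1,2$, a vertex of no smaller depth has depth $j$ if it has at least $h$ neighbours of depth $j-1$ in $V_2$. We call $R$ a *net* if every vertex has depth at most $2$.

Let $s_0=\lfloor h/(2\alpha)\rfloor$, and partition $V_0$ uniformly at random into $R'_1,\dots,R'_{s_0}$. A vertex *misses* $i$ if it has no neighbour in $R'_i$. It misses $j$ prescribed indices with probability at most $(1-j/s_0)^h\le\delta^j$. For $M=\lceil6\delta s_0+3\log n\rceil$ we have
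$$\binom{s_0}{M}\delta^M\le2^{-M}\le n^{-2}. \tag{2}$$
So with probability $1-o(1)$ every vertex misses at most $M$ indices. Note that $M=O(h/\log^2n)$.

**Lemma 3.** *With probability $1-o(1)$ one can find, in polynomial time, a set $V_2\subseteq V'$ and disjoint nets $R_i\supseteq R'_i$ for $i=1,\dots,s_0$.*

*Proof.* For each vertex $v$, fix a list $L(v)$ of $12h$ neighbours in $V'$. Call $v$ *$i$-bad* if at least half of $L(v)$ misses $i$. By double counting, $v$ is $i$-bad for at most $2M$ indices.

Each $v\in V'$ independently joins at most one set. It joins $V_2$ with probability $1/2$. For each $i$ such that $v$ is $i$-bad, it joins $R_i$ with probability $1/(4M)$. With probability $1-o(1)$, the following hold for all $u$ and $i$.

- If at least half of $L(u)$ is $i$-bad, then $u$ has a neighbour in $R_i$. The failure probability for one pair $(u,i)$ is at most $e^{-6h/(4M)}$.
- Otherwise, $L(u)\cap V_2$ has at least $2h$ vertices that are not $i$-bad.
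- If $u$ is not $i$-bad, then $L(u)\cap V_2$ has at least $2h$ vertices that do not miss $i$.

The last two items follow from Chernoff's bound. By the third item, vertices that are not $i$-bad have depth at most $1$. The first two then show that $R_i$ is a net. ∎

Fix these nets. The other vertices cannot be sampled one by one. For instance, if a cut is crossed only by a matching of $k$ edges, a sample of density $p$ keeps just $p^2k$ of them in expectation. We therefore tie vertices together in advance.

Draw $Z=V_1(1/(4h))$. If $|Z|\ge2$, add to $G[V_1]$ a new vertex $z^*$ for each $z\in Z$, adjacent to the neighbours of $z$ in $V_1$. Apply (B) to the new vertices with $\ell=h$, and choose a rooted spanning tree in each resulting set. Let $y(v,u)$ be the probability, over $Z$, that $u$ is the parent of $v$ in one of these trees. Then $\sum_uy(v,u)\le1$.

Now every $v\in V_1\cup V_2$ independently makes at most one choice. It becomes a *centre* with probability $1/2$, or it *follows* $u$ with probability $y(v,u)/2$. This choice can be sampled by drawing a fresh $Z$ for $v$. A *block* consists of a centre and its followers. The blocks are disjoint and connected, and we denote their family by $\mathcal B$.

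For a net $R$, a *connector* is a path with both ends in $R$ and between one and six inner vertices, all in $V_1\cup V_2$. A family $B\subseteq\mathcal B$ *crosses* $S\subseteq R$ if some connector with exactly one end in $S$ has all its inner vertices in blocks of $B$. For $U\subseteq\mathcal B$, define
$$\gamma_R(U)=\min_{\emptyset\ne S\subsetneq R}\Pr[\,U(1/h)\text{ crosses }S\,],$$
with $\gamma_R(U)=1$ if $|R|=1$.

We will show that $\gamma_R(\mathcal B)$ is bounded below by a constant. A union bound over all $S$ would be too costly, so we use the layering argument of [5] in the following form.

**Observation 1.** *Suppose that $m$ independent trials add edges on $R$, and that each trial adds an edge leaving any given $\emptyset\ne S\subsetneq R$ with probability at least $c$. Then the final number $N$ of components satisfies $\mathbb E[N-1]\le n(1-c/2)^m$.*

*Proof.* While $N\ge2$, a trial joins each component to another with probability at least $c$. So it decreases $N$ by at least $cN/2$ in expectation. ∎

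We first consider an *ideal trial*, in which all decisions are independent. Each vertex of $V_1\cup V_2$ is *lit* with probability $1/(2h)$, and each arc $(v,u)$ is *open* with probability $y(v,u)/2$. A vertex is *present* if it is lit or has an open arc to a lit vertex.

**Lemma 4.** *There is a constant $c_1>0$ with the following property. For every net $R$ and every $\emptyset\ne S\subsetneq R$, with probability at least $c_1$ some connector with exactly one end in $S$ has all its inner vertices present.*

*Proof.* Assign a side, $S$ or $R\setminus S$, to every vertex of $V_1\cup V_2$. At depth $0$, use the side of a neighbour in $R$. At depth $j\ge1$, use a side shared by at least $h/2$ neighbours of depth $j-1$ in $V_2$.

From a vertex of $V_1$ we can try to descend to a terminal on its own side through at most two lit vertices of $V_2$. Each step to a lit vertex succeeds with probability at least $1-e^{-1/4}$. For two starting vertices on opposite sides, the steps examine disjoint sets, because these sets differ in depth or in side. So both descents succeed with constant probability, whatever happens in $V_1$.

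Let $X$ be the set of vertices of $V_1$ on side $S$. If $|X|<h/2$, a terminal of $S$ has at least $h/2$ neighbours in $V_1\setminus X$. One of them is lit with constant probability, and a descent from it completes the connector. The case $|V_1\setminus X|<h/2$ is symmetric.

Otherwise, call an edge or arc *transversal* if it joins $X$ to $V_1\setminus X$. It suffices to find, with constant probability, a transversal edge with both ends present.

The set $Z$ meets both $X$ and $V_1\setminus X$ with probability at least $2c_2$, where $c_2=(1-e^{-1/8})^2/2$. In that case $h$ of the sets given by (B) are adjacent to copies $z^*$ from both sides. Each such set either contains a transversal parent arc, or lies on one side and has a transversal edge to $Z$. Hence one of the following two events has probability at least $c_2$.

*At least $h/2$ vertices have a transversal edge to $Z$.* The lit set can be coupled to contain two independent copies of $Z$. It therefore contains a transversal edge with probability at least $c_2(1-e^{-1/8})$.

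*There are at least $h/2$ disjoint transversal parent arcs.* Let $y_u$ be the sum of $y(v,u)$ over the transversal arcs entering $u$. Counting the heads of these parent arcs gives $\sum_u\min\{1,y_u\}\ge c_2h/2$. The event that $u$ is lit and is entered by an open transversal arc has probability at least
$$\frac{1-e^{-y_u/2}}{2h}\ge\frac{\min\{1,y_u\}}{6h}.$$
These events are independent, so one of them occurs with constant probability. ∎

**Lemma 5.** *There is a constant $\gamma_0>0$ such that, with probability $1-o(1)$, we have $\gamma_{R_i}(\mathcal B)\ge\gamma_0$ for all $i$.*

*Proof.* Fix a net $R$, and take $h$ independent ideal trials. Fix $\Lambda\subseteq\{1,\dots,h\}$ with $|\Lambda|\ge h/2$. Join two terminals if some connector between them has all its inner vertices present in a single trial of $\Lambda$. By Lemma 4 and Observation 1, the number $N$ of components satisfies
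$$\mathbb E[N-1]\le ne^{-c_1h/4}. \tag{3}$$

We transfer (3) to the blocks. A vertex $v$ *owns* the variables saying that $v$ is lit, or that an arc $(v,u)$ is open, in a given trial. The presence of a connector is certified by at most one true variable of each vertex, since a lit vertex needs no arc.

Fix all variables not owned by $v$. The set of joined pairs is then the union of a fixed set and of one set for each true variable of $v$. By submodularity of the graphic rank,
$$N(A)+N(A')-N(\emptyset)\le N(A\cup A')$$
for disjoint sets $A,A'$ of true variables of $v$, with any further variables of $v$ held fixed.

Suppose that $A$ and $A'$ are the true variables of two groups, independent of each other and of all other variables, and that $\Pr[A\ne\emptyset]+\Pr[A'\ne\emptyset]\le1$. We can recouple them, keeping their distributions, so that they are never both non-empty. The new expectation of $N$ is the expectation of the left-hand side above. So recoupling does not increase $\mathbb E N$.

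Apply this repeatedly until each vertex is lit in at most one trial. At that point at most one copy of each arc $(v,u)$ matters. We may therefore identify its $h$ copies without changing the distribution of the present sets, and the certificate property persists. Then recouple until all variables of each vertex are mutually exclusive. This is possible because their probabilities sum to at most $1$.

The resulting experiment is exactly the construction of $\mathcal B$, followed by a uniformly random partition of $\mathcal B$ into $h$ classes. So (3) holds for these classes.

Choose $\gamma_0\le1/4$ so small that at most $e^{c_1h/8}$ subsets of $\{1,\dots,h\}$ have size at most $2\gamma_0h$. Take a union bound over their complements $\Lambda$. With probability at least $1-n^{-3}$, every $\emptyset\ne S\subsetneq R$ is crossed by more than $2\gamma_0h$ classes.

Given $\mathcal B$, each class is distributed as $\mathcal B(1/h)$. If $\gamma_R(\mathcal B)<\gamma_0$, Markov's inequality shows that the preceding event fails with conditional probability at least $1/2$. Thus $\Pr[\gamma_R(\mathcal B)<\gamma_0]\le2n^{-3}$, and we sum over the nets. ∎

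For $A\subseteq\mathcal B$, form a graph on $R\cup A$ from $G$ by contracting the blocks of $A$, deleting the other non-terminals, and deleting the edges inside $R$. Say that $A$ *supports* $R$ if no two terminals of this graph can be separated by deleting fewer than $\lambda$ blocks. Let $\kappa=\lceil24(\log n)/\gamma_0\rceil$.

**Lemma 6.** *If $\gamma_R(U)\ge\gamma_0/2$ and $p\ge2\kappa/h$, then $U(p)$ supports $R$ with probability at least $1-n^{-3}$.*

*Proof.* Keep each block of $U(p)$ with probability $1/2$. The result can be coupled to contain $\kappa$ independent copies of $U(1/h)$. By Observation 1, it fails to connect $R$ with probability at most $ne^{-\gamma_0\kappa/4}\le n^{-5}$.

If $U(p)$ does not support $R$, this failure has conditional probability at least $2^{-\lambda}$. The claim follows from $2^\lambda n^{-5}\le n^{-3}$. ∎

## 4 Long schedules when the connectivity is at least polylogarithmic

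By Lemma 6, the blocks can be divided among $\Theta(k/\log n)$ slots. By Lemma 2, each slot needs only a fraction $\beta$ of its share. We will return the unused blocks and repeat this about $1/\beta$ times.

Let $\tau=\lfloor h/(4\kappa)\rfloor$. A *round* on $U\subseteq\mathcal B$ proceeds as follows.

1. Each block of $U$ independently joins a reserve $Y$ with probability $1/2$. Otherwise it joins one of $A_1,\dots,A_\tau$, chosen uniformly.
2. Given these sets, we draw independent random subsets $X_j\subseteq A_j$, each containing any given block with probability at most $\beta$.
3. The blocks of $X=X_1\cup\dots\cup X_\tau$ are removed from $U$.

The difficulty is that the blocks within one $X_j$ may be arbitrarily correlated, while $\gamma_R$ is a minimum over exponentially many cuts. We will show that it is enough to control $\exp(\log^{O(1)}n)$ partitions of $R$. The following lemma provides short descriptions of these partitions. Its proof uses the spread decomposition of Kupavskii and Zakharov [13].

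Let $1/\log n\le\xi\le1$, and put
$$\Delta=\lceil6\log n\rceil,\qquad\rho=\frac1{2\Delta},\qquad\eta=\frac{\xi\rho^{84}}2.$$

**Lemma 7.** *Let $\mathcal G$ be a list of at most $N$ subsets of a finite set $B$, each of size at most six, where $N\ge1$. With probability at least $1-\xi$, the set $Y'=B(\rho)$ has the following property. Every $F\subseteq B$ containing at least $\xi N$ members of $\mathcal G$ has a subset $K$, with $|K|\le6$, such that $K\cup Y'$ contains at least $\eta N$ members of $\mathcal G$.*

*Proof.* Let $\mu=\rho^{-13}$. While at least $\xi N$ members remain, choose an inclusion-maximal set $K$ contained in at least a fraction $\mu^{-|K|}$ of them. The empty set qualifies, so such a $K$ exists. Remove the members containing $K$, and call them a group with *core* $K$.

A group has size $g\ge\mu^{-6}\xi N$, so there are at most $\mu^6/\xi$ groups. By maximality, an element outside $K$ lies in at most $g/\mu$ members of the group.

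The number of members of the group inside $K\cup Y'$ has mean at least $\rho^6g$. The squares of the effects of the individual elements on this number sum to at most $6g^2/\mu$. By McDiarmid's inequality, the number is at least $\rho^6g/2\ge\eta N$, except with probability $\exp(-\rho^{12}\mu/12)\le1/n$. Since $\mu^6/(\xi n)\le\xi$, this holds for all groups with probability at least $1-\xi$.

Fewer than $\xi N$ members are left ungrouped. So $F$ contains a member of some group, and hence its core. ∎

**Lemma 8.** *For every net $R$, a round on $U$ satisfies $\gamma_R(U\setminus X)\ge\gamma_R(U)-42\beta$ with probability at least $1-n^{-3}$.*

*Proof.* Put $\xi=7\beta$, $\gamma=\gamma_R(U)$ and $\gamma'=\gamma_R(U\setminus X)$. Note that $\beta\ge1/\log n$. We may assume that $\xi<1/6$ and $|R|\ge2$. Whenever $B\subseteq U$ crosses $C\subseteq R$, fix a connector witnessing this, and let $P(C,B)$ be the set of at most six blocks that it uses.

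*Auxiliary samples.* For the analysis only, draw independent pairs $(B_l,Y_l)$ for $l=1,\dots,h$, where $B_l=U(1/h)$ and $Y_l=B_l(\rho)$.

Given the $B_l$, a block lying in at most $\Delta$ of them belongs to some $Y_l$ with probability at most $1/2$. Put such a block in $Y$ whenever it belongs to some $Y_l$, and otherwise with the probability that makes the total $1/2$. Put each other block in $Y$ with probability $1/2$. Then complete the round from $Y$.

The round has the correct distribution, and $(Y,X)$ is independent of $(B_1,\dots,B_h)$. Given $Y$, the rest of the round is independent of all the pairs.

Except with probability $n/\Delta!\le n^{-5}$, no block lies in more than $\Delta$ of the $B_l$. Call this event $\mathcal E$. On $\mathcal E$, every $Y_l$ lies in $Y$ and so avoids $X$.

*Descriptions.* A *description* is a sequence of at most $J=\lceil2(\log n)/\eta\rceil$ steps $(l,K)$, with distinct indices $l$, and with $K\subseteq U$ of size at most six. It defines a partition of $R$, starting from singletons. At step $(l,K)$, every current part $C$ with $P(C,B_l)\subseteq K\cup Y_l$ is merged with the part at the other end of its connector. These merges are simultaneous.

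There are $\exp(O(J\log n))=\exp(O(\log^{87}n))$ descriptions.

Fix a description, and suppose that its partition has $N\ge2$ parts. Call $l$ *good* if it does not occur in the description and $Y_l$ has the property of Lemma 7 for the list of sets $P(C,B_l)$, where $C$ ranges over the parts crossed by $B_l$. We claim that the following two inequalities are very likely:
$$\#\{(C,l): l\text{ is good and }B_l\text{ crosses }C\}\ge(\gamma-3\xi)Nh, \tag{4}$$
$$\#\{(C,l): P(C,B_l)\text{ is defined and meets }X\}\le\xi Nh. \tag{5}$$

For (4), condition on the pairs occurring in the description. This fixes the partition. There are at least $h-J\ge(1-\xi)h$ other indices. They make independent contributions in $[0,N]$, each of mean at least $(\gamma-\xi)N$. By Hoeffding's inequality, (4) fails with probability at most $e^{-2\xi^2h}$.

For (5), condition on $Y$ and on all pairs, and assume $\mathcal E$. Give each block $b$ the weight
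$$a(b)=\frac{\#\{(C,l):b\in P(C,B_l)\}}{Nh}.$$
These weights sum to at most $6$, and each is at most $\Delta/h\le1/\tau$. So $\tau a(A_j)$ is a sum of independent variables in $[0,1]$, with mean at most $6$. By Chernoff's bound, all $a(A_j)$ are at most $\tau^{-1/2}$, except with probability $\tau2^{-\sqrt\tau}$.

Given such $A_j$, the variables $a(X_j)\in[0,a(A_j)]$ are independent. Their total mean is at most $6\beta$, and $\sum_ja(A_j)^2\le6\tau^{-1/2}$. Hoeffding's inequality gives $a(X)\le7\beta=\xi$, and hence (5), except with probability $\exp(-\beta^2\sqrt\tau/3)$.

Since $\tau=\Omega(\log^{199}n)$, each of these failure probabilities is at most $\exp(-\log^{90}n)$. We can therefore take a union bound over all descriptions.

Finally, let $S$ attain the minimum defining $\gamma'$, chosen as a function of $X$. Since $X$ is independent of the $B_l$, Hoeffding's inequality gives
$$\#\{l:B_l\setminus X\text{ crosses }S\}\le(\gamma'+\xi)h, \tag{6}$$
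except with probability $e^{-2\xi^2h}$. Altogether, with probability at least $1-n^{-3}$, we have $\mathcal E$, inequality (6), and inequalities (4) and (5) for all descriptions.

*Conclusion.* Assume these events, and suppose that $\gamma'<\gamma-6\xi$. We build a description whose partition always refines $\{S,R\setminus S\}$, starting from the empty description.

Let the current partition have $N$ parts. By (4)–(6), there are more than $\xi Nh$ pairs $(C,l)$ such that $l$ is good, $B_l\setminus X$ does not cross $S$, and $P(C,B_l)\subseteq B_l\setminus X$. Some index $l$ occurs in more than $\xi N$ of them.

Apply the property of Lemma 7 to $F=B_l\setminus X$, obtaining $K$, and append the step $(l,K)$. Since $K\cup Y_l\subseteq B_l\setminus X$, no merge crosses $S$. At least $\eta N$ parts take part in a merge, so $N$ decreases by at least $\eta N/2$.

After $J$ steps at most $n(1-\eta/2)^J\le1$ parts remain. This is impossible for a refinement of $\{S,R\setminus S\}$. ∎

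We can now assemble the schedule.

**Proposition 1.** *Let $n$ be sufficiently large, let $\frac1{2n}\le\varepsilon\le\frac12$, and let $G$ be a $k$-connected graph on $n$ vertices with $k\ge\log^{200}n$. Then $G$ has an $\varepsilon$-schedule with*
$$s=\Omega\!\left(\frac{k}{\log(\varepsilon^{-1}\log n)}\right)$$
*time slots, in which every vertex is uncovered in at most $\varepsilon s+7\log n$ slots. A randomized polynomial-time algorithm finds such a schedule with probability $1-o(1)$.*

*Proof.* Construct the nets and blocks of Section 3. Put
$$r=\left\lfloor\frac{\gamma_0}{84\beta}\right\rfloor+1,\qquad s_1=\min\{s_0,r\tau\}.$$
Since $\tau=\Theta(k/\log n)$ and $\beta=\Theta(\alpha/\log n)$, we have $s_1=\Theta(k/\alpha)$. Starting from $U=\mathcal B$, we serve the first $s_1$ nets in at most $r$ rounds, assigning one set $A_j$ to each net.

Suppose that $A_j$ is assigned to $R_i$ and supports it. Statement (B) gives disjoint connected unions of blocks of $A_j$ whose neighbourhoods in $R_i$ form a $\lambda$-edge-connected hypergraph. Fix $o_i\in R_i$, draw $Q$ by Lemma 2, and let $X_j$ consist of the blocks underlying $Q$. Let $C_i$ be the vertex set of the component of $o_i$ in the subgraph of $G$ induced by $R_i$ and these blocks.

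If $A_j$ is unassigned, or does not support its net, put $X_j=\emptyset$. In the latter case the algorithm fails.

By Lemma 8, with probability $1-o(1)$ we have $\gamma_{R_i}(U)\ge\gamma_0/2$ for every $i$ at the start of every round. Each $A_j$ is distributed as $U(1/(2\tau))$, and $1/(2\tau)\ge2\kappa/h$. So by Lemma 6 the algorithm fails with probability $o(1)$. When it does not fail, the sets $C_i$ are disjoint and connected.

A vertex $v$ can be left uncovered by $C_i$ for two reasons: either $v$ misses $i$, or a fixed neighbour of $v$ in $R'_i$ is not connected to $o_i$ by $Q$. Each has probability at most $\delta$. By Markov's inequality, $C_i$ leaves more than $\varepsilon n$ vertices uncovered with probability at most $2\delta/\varepsilon=o(1)$. By Markov's inequality again, with probability $1-o(1)$ there are $s\ge s_1/2$ sets with the required coverage. We keep these.

For every vertex, the first reason applies at most $M$ times. The second has probability at most $\delta$ conditionally on all earlier draws. So (2) shows that, with probability $1-o(1)$, it too applies at most $M$ times for every vertex. We have $2M\le\varepsilon s+7\log n$, because $s_0=O(s)$ and $\delta\le\varepsilon/\log^2n$.

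Finally, add the remaining vertices one at a time to adjacent kept sets, which is possible since $G$ is connected. Take a spanning tree of each set. ∎

Larger batteries remove the restriction on $k$.

**Corollary 1.** *Let $n$ and $\varepsilon$ be as in Proposition 1, and let $B$ be an integer with $(2\log n)^{200}\le B\le n$. For every $k\ge1$, every $k$-connected graph on $n$ vertices has a list of $\Omega(B(1+k/\alpha))$ trees, each covering at least $(1-\varepsilon)n$ vertices, such that no vertex lies in more than $B$ of them.*

*Proof.* Replace each vertex by a clique of $B$ copies, and each edge by a complete bipartite graph. The new graph is $kB$-connected and has at most $n^2$ vertices. Apply Proposition 1, project the trees to $G$, and take spanning trees of the projections. This gives $\Omega(kB/\alpha)$ trees. If $k<\alpha$, use $B$ copies of a spanning tree of $G$ instead. ∎

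## 5 Networks that admit no longer schedule

The obstruction to full coverage is a small set of hubs together with clients attached to many different halves of it, as in [5]. A set containing at most half of the hubs loses only a small fraction of the clients. We nest this construction so that the losses accumulate. A doubly logarithmic barrier for partial covering by trees appeared earlier, as a hardness of approximation, in Kortsarz and Nutov [12].

Let $1\le k\le\sqrt n$, and put
$$t=\left\lfloor\frac\alpha{10}\right\rfloor,\qquad g=\left\lceil\frac kt\right\rceil,\qquad q=\binom{2t}{t},\qquad D=\left\lfloor\frac{\log n}{5t}\right\rfloor.$$
Since $\log\log n\le\alpha\le2\log n$, the integer $t$ is large and $D\ge\max\{1,(\log n)/(10t)\}$. Using $q\le e^{2t}$, we get
$$q^D\le n^{2/5},\qquad \frac D\varepsilon\ge\frac{e^{10t}}{10t}>8q. \tag{7}$$

Take the complete $q$-ary tree of depth $D$. Replace each node by a clique consisting of $2t$ *groups* of $g$ vertices. Index the children of an internal node by the $t$-subsets of its groups, and join the clique of each child completely to those $t$ groups.

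By (7), this uses at most $4(k+t)n^{2/5}\le n$ vertices. Enlarge the leaf cliques as evenly as possible, joining the new vertices to the same groups, until there are exactly $n$ vertices. The graph is $k$-connected because $tg\ge k$.

Since $t$ is large, each leaf clique has at least $\frac56nq^{-D}$ vertices. The subtree of any non-root node has at most $2n/q$ vertices.

**Proposition 2.** *Let $n$ be sufficiently large, $\frac1{2n}\le\varepsilon\le\frac12$ and $1\le k\le\sqrt n$. Suppose that $s$ trees of the above graph each cover at least $(1-\varepsilon)n$ vertices, and that no vertex lies in more than $B$ of them. Then $s<8Bg=O(B(1+k/\alpha))$.*

*Proof.* Suppose that $s\ge8Bg$. Say that a tree is *sparse* at an internal node if it meets at most $t$ of the groups of that node. At any node, at most $2gB\le s/4$ trees are not sparse. Hence some tree $T$ is sparse, in expectation, at no fewer than $3D/4$ internal nodes of a uniformly random root-to-leaf path.

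Call a non-root node *lost* if $T$ avoids the $t$ groups to which it is joined. Since $T$ is connected, it either lies inside the subtree of a lost node or covers no vertex of that subtree. The first case is impossible, as $T$ would cover at most $2n/q+tg<n/2$ vertices.

Let $\pi$ be the probability that the random path contains a lost node. Counting the uncovered leaf cliques gives $\pi\le6\varepsilon/5\le3/5$.

Every node at which $T$ is sparse has a lost child. Summing over the position of the first lost node on the path, we obtain
$$\pi\ge\frac1q\sum_{j=0}^{D-1}\Big(\Pr[T\text{ is sparse at depth }j]-\pi\Big)\ge\frac Dq\Big(\frac34-\frac35\Big)=\frac{3D}{20q}.$$
So $\varepsilon\ge D/(8q)$, contradicting (7). ∎

Taking $B=1$ and combining this with Proposition 1 determines the worst case.

**Corollary 2.** *Let $n$ be sufficiently large, $\log^{200}n\le k\le\sqrt n$ and $\frac1{2n}\le\varepsilon\le\frac12$. The largest $s$ such that every $k$-connected graph on $n$ vertices has an $\varepsilon$-schedule with $s$ time slots is*
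$$\Theta\!\left(\frac{k}{\log\log n+\log(1/\varepsilon)}\right).$$

Proposition 2 also shows that Corollary 1 is tight for every $k\le\sqrt n$.

Two questions remain open. $(i)$ Does the bound $\Omega(k/\alpha)$ hold for every $k$ when each sensor is active only once? In particular, for fixed $\varepsilon$, does connectivity $C\log\log n$ guarantee two slots? $(ii)$ Does it hold when the links change over time, so that slot $i$ must use its own $k$-connected graph on $V$? Our blocks are shared by all slots, so the proof does not extend to that setting.
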